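# Beyond the choice between two stratifications: optimal use of a deconfounding function and a phase transition at $n^{1/3}$ strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** How precisely can an average treatment effect be estimated when both a coarse and a fine stratification remove confounding? Hahn and Herren (2022) give a criterion for choosing between the two. We construct an estimator that improves on both, with finite-sample risk bounds. For binary outcomes we then find the exact local asymptotic minimax variance over all estimators. It takes three different forms as the number of fine strata grows, with transitions at $n^{1/3}$ and $n$, up to logarithmic factors.

## 1. Introduction

An analyst who holds a valid coarse stratification $\lambda$ must decide whether to stratify further. Finer strata explain more of the response, which saves an amount $\eta$ of variance. They also separate units by their propensity for treatment, which costs an amount $\nu$. The main result of Hahn and Herren (2022, Theorem 2) is that refinement helps when the cost is below the saving. Relative to an oracle who knows which strata share their mean responses, the better of the two estimators has excess variance $\min(\nu,\eta)$.

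This paper finds the smallest excess variance that any estimator can achieve. For binary outcomes, $n$ observations and about $K$ fine strata, it is

$$
\begin{cases}
0, & K\ll n^{1/3},\\[2pt]
\kappa, & n^{1/3}\log^{16}n\le K\ll n/\log n,\\[2pt]
\eta, & K\gg n.
\end{cases}
$$

Here $\kappa$ is the value of an explicit variational problem, and $\kappa\le\nu\eta/(\nu+\eta)$. Whenever $\nu$ and $\eta$ are both positive, the better of the two stratifications is therefore strictly suboptimal in the first two regimes. It can be suboptimal by an arbitrarily large factor.

Section 2 sets out the model. Section 3 embeds the two stratification estimators in a larger family, gives finite-sample guarantees (Theorem 1), and establishes optimality (Theorem 2). Section 4 works through two examples, and Section 5 relates the results to earlier work. The theorems are proved in the appendices.

## 2. Formal framework

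### 2.1 The data generating process

We observe $n$ independent copies of $(X,Z,Y)$, where $X$ is discrete, $Z$ is a binary treatment and $Y\in[0,1]$. Write

$$
\pi(x)=\mathbb P(Z=1\mid X=x),\qquad m_z(x)=\mathbb E(Y\mid X=x,Z=z),\qquad v_z(x)=\mathbb V(Y\mid X=x,Z=z).
$$

Put $m=(m_0,m_1)$, which is $(\mu,\mu+\tau)$ in the notation of Hahn and Herren. The estimand is $\bar\tau=\mathbb E\{m_1(X)-m_0(X)\}$. It is the average treatment effect when $X$ suffices to control confounding.

A known function $\lambda=\lambda(X)\in\{1,\dots,J\}$ satisfies their *mean conditional unconfoundedness*:

$$
Z\perp\!\!\!\perp m(X)\mid\lambda. \tag{1}
$$

Their principal deconfounding function is one such function. With $e=\mathbb P(Z=1\mid\lambda)$, condition (1) reads $\mathbb E(\pi\mid\lambda,m)=e$. We write $\pi_1=\pi$, $\pi_0=1-\pi$, $e_1=e$ and $e_0=1-e$. The functions $m$, $\pi$ and $e$ are unknown.

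Fix $\varepsilon>0$. Let $\mathcal P_K$ consist of the distributions satisfying (1) for which

- $\varepsilon\le\pi\le1-\varepsilon$;
- each level of $\lambda$ has probability at least $\varepsilon$;
- each value of $X$ that occurs has probability at least $1/K$.

There are thus at most $K$ fine strata. We take the refinement to be $X$ itself, but any refinement of $\lambda$ that determines $m$ can play this role.

### 2.2 Estimators and their variances

For a stratification $s$, let

$$
\hat\tau^s=\sum_j\frac{N_j}{n}\,(\bar Y_{j,1}-\bar Y_{j,0}),
$$

where the sum is over levels of $s$ and an empty mean is zero. The risk of an estimator $T$ is $R(T)=n\,\mathbb E(T-\bar\tau)^2$. Sample averages are denoted by $\mathbb P_n$.

Put $\bar m_z=\mathbb E(m_z\mid\lambda)$. The influence functions of $\hat\tau^\lambda$ and of the oracle that stratifies on $(\lambda,m)$ are, respectively,

$$
\phi=\bar m_1-\bar m_0-\bar\tau+(2Z-1)\frac{Y-\bar m_Z}{e_Z},\qquad
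\phi_*=m_1-m_0-\bar\tau+(2Z-1)\frac{Y-m_Z}{e_Z}.
$$

The oracle variance is $V_*=\mathbb E\phi_*^2$.

## 3. Optimal use of a deconfounding function

### 3.1 Balance corrections

Condition (1) says that every function of $m$ is balanced between the arms within levels of $\lambda$. Its estimated imbalance can therefore serve as a control variate.

Let $\mathcal F_D$ consist of the functions $f(\lambda,m)$ that are, at each level of $\lambda$, polynomials of degree at most $D$ in each of $m_0$ and $m_1$. Let $\|f\|$ be the Euclidean norm of the coefficients.

Let $U^{(k)}_{xz}$ be the average product of $k$ distinct outcomes in cell $(x,z)$, an unbiased estimate of $m_z(x)^k$. Set $U^{(0)}_{xz}=1$, and set $U^{(k)}_{xz}=0$ if the cell has fewer than $k$ units. Obtain $\hat f(x)$ from $f$ by replacing each monomial $m_0^am_1^b$ with $U^{(a)}_{x0}U^{(b)}_{x1}$.

**Definition.** With $\hat e$ the treated fraction in each level of $\lambda$, the *balance-corrected estimator* is

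$$
\hat\tau[f]=\hat\tau^\lambda-\mathbb P_n\{(Z-\hat e)\hat f(X)\}.
$$

Let $q=m_1/e+m_0/(1-e)$, and let $q_n$ be the same linear function with $\hat e$ in place of $e$.

**Lemma 1.** *We have $\hat\tau[0]=\hat\tau^\lambda$. If no cell is empty, then $\hat\tau[q_n]=\hat\tau^X$.*

*Proof.* The first claim is immediate. For the second, write

$$
\hat\tau^\lambda=\mathbb P_n\Big\{\frac{Z\bar Y_{X,1}}{\hat e}-\frac{(1-Z)\bar Y_{X,0}}{1-\hat e}\Big\}.
$$

Subtracting the correction leaves $\mathbb P_n(\bar Y_{X,1}-\bar Y_{X,0})$. ∎

Appendix A shows that the correction has influence function

$$
\psi_f=(Z-e)\{f-\mathbb E(f\mid\lambda)\}+(\pi-e)\,\partial_Zf\,\frac{Y-m_Z}{\pi_Z},
$$

where $\partial_z$ denotes differentiation in $m_z$. Define $V(f)=\mathbb E(\phi-\psi_f)^2$ and

$$
\eta(f)=\mathbb E\{e(1-e)\,\mathbb V(f\mid\lambda)\},\qquad
\nu(f)=\mathbb E\Big\{(\pi-e)^2\sum_{z}\frac{v_z}{\pi_z}(\partial_zf)^2\Big\}.
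$$

**Lemma 2.** *Suppose that $v_0$ and $v_1$ are functions of $(\lambda,m)$, as they are for binary or homoskedastic outcomes. Then*

$$
V(f)=V_*+\eta(q-f)+\nu(f).
$$

*Proof.* Direct calculation gives $\phi=\phi_*+(Z-e)\{q-\mathbb E(q\mid\lambda)\}$. Hence

$$
\phi-\psi_f=\phi_*+(Z-e)\{q-f-\mathbb E(q-f\mid\lambda)\}-(\pi-e)\,\partial_Zf\,\frac{Y-m_Z}{\pi_Z}.
$$

The three terms have variances $V_*$, $\eta(q-f)$ and $\nu(f)$. The second is orthogonal to the others, by (1) and $\mathbb E(Y-m_Z\mid X,Z)=0$. Up to sign, the covariance of the first and third is

$$
\mathbb E\Big[(\pi-e)\Big\{\frac{v_1\partial_1f}{e_1}-\frac{v_0\partial_0f}{e_0}\Big\}\Big].
$$

This vanishes on conditioning on $(\lambda,m)$. ∎

Write $\eta=\eta(q)$ and $\nu=\nu(q)$. Then $V(0)=V_*+\eta$ and $V(q)=V_*+\nu$. To first order, the theorem of Hahn and Herren compares these two values. Minimizing over all polynomials instead gives

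$$
\kappa=\inf_f\{\eta(q-f)+\nu(f)\}\ \le\ \frac{\nu\eta}{\nu+\eta}, \tag{2}
$$

where $0/0=0$. The inequality follows by taking $f=\eta q/(\nu+\eta)$.

### 3.2 Finite-sample guarantees

We choose $f$ by ridge regression. Let $\psi$ be the vector of the $\psi_f$ as $f$ runs through the monomial basis of $\mathcal F_D$. Form $\hat\psi$ and $\hat\phi$ by substituting sample means and proportions for population ones, truncating propensities to $[\varepsilon,1-\varepsilon]$. Let $T_D=\hat\tau[f]$, where $f$ has coefficient vector

$$
\hat\beta=(\mathbb P_n\hat\psi\hat\psi^{\top}+I/D)^{-1}\,\mathbb P_n\hat\psi\hat\phi .
$$

When $K^3\le n$ we also use a second estimator. Put $\delta=(K^3/n)^{1/10}$ and lay a uniformly shifted square grid of mesh $\delta$ on the plane. Let $\hat s(x)$ record $\lambda(x)$ and the square containing $(\bar Y_{x,0},\bar Y_{x,1})$. Let $T^{\rm grid}$ be $\hat\tau^{\hat s}$, truncated to the interval $\hat\tau^\lambda\pm(\delta\sqrt n)^{-1}$.

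**Theorem 1.** *Let $n\ge2$, $K\le\varepsilon n/(40\log n)$ and $P\in\mathcal P_K$. There are constants $C$, depending only on $\varepsilon$, and $C_D$, depending only on $(\varepsilon,D)$, such that:*

*(a)* $\ |R(\hat\tau^\lambda)-V(0)|+|R(\hat\tau^X)-V(q)|\le C\sqrt{K/n}$.

*(b)* $\ R(T_D)\le\min_{f\in\mathcal F_D}\{V(f)+\|f\|^2/D\}+C_D\sqrt{K/n}$.

*(c) If $K^3\le n$, then* $R(T^{\rm grid})\le V_*+C(K^3/n)^{1/10}$.

The proof is in Appendix A. The bounds are unconditional, so they account for empty cells, and they allow arbitrary heteroskedasticity.

**Corollary 1.** *Let $K=o(n/\log n)$, and let $D\to\infty$ slowly enough that $C_D\sqrt{K/n}\to0$. Uniformly over $\mathcal P_K$,*

$$
R(T_D)\le\min\{R(\hat\tau^\lambda),R(\hat\tau^X)\}+o(1).
$$

*Under the hypothesis of Lemma 2, the right side can be lowered by $\min(\nu,\eta)^2/(\nu+\eta)$.*

*Proof.* Use (a), and apply (b) to $f=tq$ for $0\le t\le1$. These functions have uniformly bounded coefficients. ∎

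### 3.3 The best possible variance

Now let $Y$ be binary. The quantities $V_*,\eta,\nu,\kappa$ then depend on $P$ only through the law $Q_P$ of $(\lambda,m(X),\pi(X))$.

Call a law $Q$ on $\{1,\dots,J\}\times[0,1]^2\times(\varepsilon,1-\varepsilon)$ *admissible* if each level of $\lambda$ has probability above $\varepsilon$ and $\mathbb E_Q(\pi\mid\lambda,m)=\mathbb E_Q(\pi\mid\lambda)$. The law need not be discrete or have a density. Given a sequence $K=K_n$, the *minimax variance at $Q$* is

$$
\lim_{\rho\downarrow0}\ \lim_{n\to\infty}\ \inf_T\ \sup\{R(T):P\in\mathcal P_K,\ Y\text{ binary},\ \operatorname{dist}(Q_P,Q)\le\rho\}.
$$

Here dist metrizes weak convergence. The notation means that the inner lower and upper limits lead to the same value.

**Theorem 2.** *For every admissible $Q$, the minimax variance at $Q$ is as follows.*

| Case | Number of strata | Minimax variance | Attained by |
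|---|---|---|---|
| I | $K\to\infty$ and $K=o(n^{1/3})$ | $V_*$ | $T^{\rm grid}$ |
| II | $K\ge n^{1/3}\log^{16}n$ and $K=o(n/\log n)$ | $V_*+\kappa$ | $T_D$, as in Corollary 1 |
| III | $K/n\to\infty$ | $V_*+\eta$ | $\hat\tau^\lambda$ |

*The estimators do not depend on $Q$. The lower bounds hold even if $e$ is known.*

Appendix B contains the proof, and we describe the idea here. Each $m(x)$ is estimated with error about $\sqrt{K/n}$. The $K$ error intervals have total length about $\sqrt{K^3/n}$. Below $K=n^{1/3}$, a random grid misses them all, so it never separates two strata with equal means.

Above that threshold, strata can move undetected between neighboring level sets of $m$. We show that such moves can imitate every perturbation that preserves the balance equations to first order. Smooth balance corrections then exhaust the information in (1). The main difficulty is to keep (1) exactly true without revealing which strata moved. Finally, when $K\gg n$, almost every unit can be alone in its stratum, and the fine labels are useless.

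## 4. Vignettes

In both examples $Y$ is binary, $\lambda$ is constant and $e=1/2$. The propensity takes two equally likely values independently of $m$, so its variation is purely instrumental.

### 4.1 Are the three regimes distinct?

Let $m_0$ and $m_1$ be independent and uniform on $[0,1]$ under $Q$, and let $\pi\in\{1/4,3/4\}$. Then $V_*=5/6$, $\eta=1/6$ and $\nu=2/9$. The coarse and fine estimators have variances $1$ and $19/18$.

Integration by parts gives

$$
\int_0^1u(1-u)h'(u)\,du=\int_0^1(2u-1)h(u)\,du .
$$

The derivative of the convex objective in (2), at $f=tq$ in any direction $h$, is therefore $2\{t/3-(1-t)/4\}\operatorname{Cov}(q,h)$. It vanishes at $t=3/7$, so $\kappa=2/21$. The three minimax variances are $5/6$, $13/14$ and $1$. In particular, the exponent $1/3$ in Case I cannot be increased.

### 4.2 The value of a nonlinear correction

Fix $0<t<1/2$. Let $m_0=m_1$ equal $t$ or $1-t$ with equal probability, and let $\pi\in\{t,1-t\}$. Then $V_*=4t(1-t)$ and $\nu=\eta=(1-2t)^2$. Both stratification estimators have variance $1$, and every weighted average of them has variance at least $1/2$.

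A cubic in $m_1$ can agree with $q$ and have zero derivative at both support points, so $\kappa=0$. At $t=0.05$, the best weighted average has variance $0.595$, whereas the optimum is $0.19$. The ratio is unbounded as $t\to0$, with $\varepsilon<t$ in each model.

## 5. Discussion

### 5.1 Earlier results revisited

**Finite-sample comparisons.** Condition (1) and the opposition of $\nu$ and $\eta$ come from Hahn and Herren (2022). They allocate the two terms by type of stratum, whereas we allocate them by source of variation. Herren and Hahn (2023), Kuipers and Moffa (2020) and Rutsch, Magliacane and van der Pas (2025) give further finite-sample comparisons. These works rank given adjustments. Theorem 2 optimizes over all estimators.

**Outcome-based adjustment.** The identities $V(0)=V_*+\eta$ and $V(q)=V_*+\nu$ are instances of the precision and overadjustment lemmas of Rotnitzky and Smucler (2020). Christgau and Hansen (2024) extend those lemmas to general features. They, and Benkeser, Cai and van der Laan (2020), pursue oracle variances by adjusting for a learned prognostic score (Hansen, 2008). Theorem 2 says when that goal is uniformly attainable under (1), and what replaces it otherwise. To our knowledge, the bound $V_*+\kappa$ and the transition at $n^{1/3}$ are new.

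**Many discrete covariates.** Without a known $\lambda$, Zeng, Balakrishnan, Han and Kennedy (2024) and Tan and Syrgkanis (2026) together establish the minimax mean squared error rate $n^{-1}+\{K/(n\log n)\}^2$ for $K\lesssim n\log n$ arbitrary categories. With $\lambda$ known the rate is always $n^{-1}$, and the question is its constant.

**Borrowed tools.** Projection on moment restrictions is the principle of the generalized method of moments (Hansen, 1982). The derivative term in $\psi_f$ is a generated-regressor correction of the kind studied by Hahn and Ridder (2013). Randomly shifted grids, maximal coupling and the second-moment method for mixtures (Ingster and Suslina, 2003) are standard devices.

### 5.2 Scope

The improvement in Theorem 1 holds up to its stated remainders, and is not exact dominance at every sample size. Optimality is proved for binary outcomes, with fixed overlap and a fixed number of coarse strata. The narrow windows between the cases of Theorem 2 remain open, and we have not optimized the power of the logarithm.

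## Appendix A. Proof of Theorem 1

Write $p_x=\mathbb P(X=x)$ and $w_{xz}=p_x\pi_z(x)$, with hats for sample proportions. Let $\|\cdot\|_k$ be the $L^k$ norm. Constants involving $f$ may depend on $D$.

By Chernoff's bound, with probability at least $1-n^{-4}$ every cell has

$$
N_{xz}\ge nw_{xz}/2\ge20\log n.
$$

The estimators and influence functions are bounded, so the complementary event contributes negligibly and we work on this event. We may assume $20\log n\ge D$, absorbing smaller $n$ into $C_D$.

### A.1 Linearization

Each of the $2J$ coarse cells has probability at least $\varepsilon^2$. Expanding the ratios in $\hat\tau^\lambda$, and using $\mathbb E(Y\mid\lambda,Z=z)=\bar m_z$, gives

$$
\|\hat\tau^\lambda-\bar\tau-\mathbb P_n\phi\|_2\le C/n. \tag{3}
$$

This bound holds for every $K$. We claim that each basis monomial $f$ satisfies

$$
\|\mathbb P_n\{(Z-\hat e)\hat f\}-\mathbb P_n\psi_f\|_2\le C\sqrt K/n. \tag{4}
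$$

The Hoeffding decomposition gives

$$
\hat f(x)=f(\lambda(x),m(x))+\sum_z\partial_zf\,\{\bar Y_{x,z}-m_z(x)\}+W_x .
$$

Given all $(X_i,Z_i)$, the $W_x$ are independent and centered, with variances at most $C/(np_x)^2$. We treat the three terms in turn.

Put $\tilde f=f-\mathbb E(f\mid\lambda)$. The first term contributes $\mathbb P_n\{(Z-\hat e)\tilde f\}$. This differs from $\mathbb P_n\{(Z-e)\tilde f\}$ by

$$
\sum_j\{e(j)-\hat e(j)\}\,\mathbb P_n(1\{\lambda=j\}\tilde f),
$$

whose $L^2$ norm is $O(1/n)$ by Hölder's inequality.

The contribution of the second term, minus the sample average of the second term of $\psi_f$, is

$$
\sum_{x,z}\partial_zf\,(\bar Y_{x,z}-m_z)\Big[(1-e)\hat w_{x1}-e\hat w_{x0}-\frac{\pi-e}{\pi_z}\hat w_{xz}-\hat p_x(\hat e-e)\Big].
$$

The first three terms in the bracket have total mean zero, so the bracket has second moment at most $Cp_x/n$. Given all $(X_i,Z_i)$, the factors $\bar Y_{x,z}-m_z$ are independent and centered, with variances at most $C/(np_x)$. The sum therefore has second moment at most $CK/n^2$.

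The third term contributes a second moment of at most $C\sum_x\mathbb E\hat p_x^2/(np_x)^2\le CK/n^2$. This proves (4).

### A.2 Parts (a) and (b)

Suppose a polynomial $f_n$ has bounded random coefficients $\hat\beta$, and let $f$ have bounded deterministic coefficients $\beta$. Since $\|\mathbb P_n\psi\|_4\le C/\sqrt n$, equations (3) and (4) give

$$
\sqrt n\,\|\hat\tau[f_n]-\bar\tau-\mathbb P_n(\phi-\psi_f)\|_2\le C\sqrt{K/n}+C\|\hat\beta-\beta\|_4. \tag{5}
$$

On our event, the coefficients of $q_n$ are bounded and lie within $O(n^{-1/2})$ of those of $q$ in $L^4$. Lemma 1, (3) and (5) prove (a).

For (b), the entries of $(\hat\phi,\hat\psi)$ are bounded Lipschitz functions of the estimated parameters. The errors in $m(x)$ and $\pi(x)$ have $L^8$ norms at most $C\sqrt{K/n}$, and $\|\hat p_x\|_8\le Cp_x$. Hence $\mathbb P_n\hat\psi\hat\psi^\top$ and $\mathbb P_n\hat\psi\hat\phi$ lie within $C_D\sqrt{K/n}$, in $L^4$, of $\mathbb E\psi\psi^\top$ and $\mathbb E\psi\phi$.

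The ridge inverses have norm at most $D$. Thus $\hat\beta$ is bounded and $\|\hat\beta-\beta\|_4\le C_D\sqrt{K/n}$, where

$$
\beta=(\mathbb E\psi\psi^\top+I/D)^{-1}\mathbb E\psi\phi .
$$

This $\beta$ minimizes $V(f)+\|f\|^2/D$, so (5) proves (b).

### A.3 Part (c)

Define $s$ like $\hat s$, using the true $m(x)$ and the same grid. Averaging over the shift gives

$$
\mathbb P(\hat s\ne s)\le\delta^{-1}\sum_{x,z}\mathbb E|\bar Y_{x,z}-m_z(x)|\le C\delta^{-1}\sqrt{K^3/n}=C\delta^4 .
$$

Fix the shift. Since $s$ is a function of $(\lambda,m)$, condition (1) gives $\mathbb P(Z=1\mid s)=e$ and $\mathbb E(Y\mid s,Z=z)=\mathbb E(m_z\mid s)$. The law of $(s,Z,Y)$ therefore lies in $\mathcal P_K$ and has the same estimand.

Apply Lemma 1 and (5) to this law. We obtain

$$
\|\hat\tau^s-\bar\tau-\mathbb P_n\phi_s\|_2\le C\sqrt K/n,
$$

where $\phi_s$ is $\phi_*$ with $m$ replaced by $\mathbb E(m\mid s)$. In particular, $|\phi_s-\phi_*|\le C\delta$.

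Replacing $\hat s$ by $s$ changes $\sqrt n\,T^{\rm grid}$ in $L^2$ by at most $2\delta^{-1}\mathbb P(\hat s\ne s)^{1/2}\le C\delta$. Removing the truncation then changes it by at most $C\delta+C\sqrt{K/n}$. To see this, use $(|u|-1/\delta)_+^2\le\delta^2u^4$ and the bounded fourth moment of $\sqrt n\,\mathbb P_n(\phi_s-\phi)$. Since $\sqrt{K/n}\le\delta$, we conclude that $R(T^{\rm grid})^{1/2}\le V_*^{1/2}+C\delta$. ∎

## Appendix B. Proof of Theorem 2

For binary outcomes, $V_*$ and each $V(f)$ are weakly continuous in $Q$. The upper bounds thus follow from Theorem 1(c), Theorem 1(b) and (3), together with Lemma 2. It remains to prove the lower bounds. Throughout, $\theta\ge0$ is fixed and $\vartheta=\theta/\sqrt n$.

### B.1 Two preliminaries

**A reduction.** Suppose that for each $\theta\ge0$ we have a sequence of priors on $P$ with the following properties.

1. With probability tending to one, $P$ belongs to the class under study.
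2. We have $\bar\tau(P)=\tau_n+\vartheta\Delta+o_p(n^{-1/2})$, with $\tau_n$ nonrandom and free of $\theta$.
3. The marginal law of the data is within $o(1)$, in total variation, of a $\theta$-free randomization of a locally asymptotically normal (LAN) experiment with information $\mathcal I$.

Then the lower limit of the minimax risk is at least $\Delta^2/\mathcal I$.

Indeed, for truncated squared loss these properties transfer the risk to the LAN experiment with error $o(1)$. The Hájek–Le Cam theorem bounds the risk there by the minimax risk in the limiting Gaussian shift (van der Vaart and Wellner, 1996, Section 3.11). By translation invariance, that risk is the same on a half-line as on the line. Removing the truncation gives $\Delta^2/\mathcal I$.

**Pairs.** A distribution with mean $e$ is a mixture of two-point distributions with mean $e$. Hence $Q$ is a mixture of *pairs*. A pair has one value of $(\lambda,m)$ and propensities $\pi_-\le e\le\pi_+$, with positive probabilities $\omega_-,\omega_+$ such that

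$$
b:=\omega_+(\pi_+-e)=\omega_-(e-\pi_-).
$$

In particular, $Q$ is a weak limit of finitely supported admissible laws with the same $e$, rational masses and $m\in(0,1)^2$. By continuity, it suffices to treat such laws in Cases I and III.

### B.2 Case I: few strata

Use one stratum for each atom of $Q$. Multiply its probability by $1+\vartheta(m_1-m_0-\bar\tau)$, and add $\vartheta(2z-1)v_z/e_z$ to $m_z$. Both changes depend only on $(\lambda,m)$, so (1) is preserved.

This regular family has score $\phi_*$, and direct differentiation gives $\Delta=\mathcal I=V_*$. Since $K\to\infty$, it eventually lies in $\mathcal P_K$.

### B.3 Case III: more strata than observations

Use about $K/2$ equally likely labels. Within each level of $\lambda$, assign the atoms of $Q$ to labels in the correct proportions by a random permutation. Multiply the probabilities by $1+\vartheta(\bar m_1-\bar m_0-\bar\tau)$, and add $\vartheta(2z-1)\bar m_z(1-\bar m_z)/e_z$ to $m_z$. Condition (1) is preserved. The law of $(\lambda,Z,Y)$ has score $\phi$, with $\Delta=\mathcal I=V_*+\eta$.

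For an urn with $N$ balls of $c$ colors, the laws of $k$ draws with and without replacement differ by at most $2ck/N$ in total variation (Diaconis and Freedman, 1980). At cost $O(n/K)$, we may therefore treat the atoms attached to distinct observed labels as independent.

Only $O_p(n^2/K)=o_p(n)$ units share a label with another unit. Generating their outcomes at $\theta=0$ costs $o(1)$. The resulting data can be simulated from $n$ draws of $(\lambda,Z,Y)$ without knowing $\theta$, so the reduction applies.

### B.4 Case II: the intermediate regime

Put $V^\circ=V_*+\kappa$, and assume $V^\circ>0$, since otherwise there is nothing to prove.

**Step 1: the least favorable score.** Let $Q$ generate $(Z,Y)$ through $\pi$ and $m$. Let $S$ be the residual of $\phi$ after projection on the closed span of the $\psi_f$. Then $\mathbb ES=0$ and $\mathbb ES^2=V^\circ$. Since $Y$ is binary,

$$
S=a(Z)+d_Z\,(Y-m_Z)/v_Z,
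$$

where $a(0)$, $a(1)$ and $d=(d_0,d_1)$ are functions of $(\lambda,m,\pi)$. When $v_z=0$, set $d_z=0$ and omit that term.

We have $\phi-\psi_q=m_1-m_0-\bar\tau+(2Z-1)(Y-m_Z)/\pi_Z$. Taking its inner product with $S$ gives

$$
\operatorname{Cov}(a(Z),m_1-m_0)+\mathbb E(d_1-d_0)=V^\circ=\mathbb E\{a(Z)^2+d_Z^2/v_Z\}. \tag{6}
$$

The left side is the derivative of the estimand in direction $S$, and the right side is the information.

Both $\phi$ and every $\psi_f$ are orthogonal to $(Z-e)1\{\lambda=j\}$. The centering in $\psi_f$ can therefore be dropped from the equation $\mathbb ES\psi_f=0$.

For a pair, let $a_\pm$ and $d_\pm\in\mathbb R^2$ be the values of $a$ and $d$ at $\pi_\pm$. Let $c$ be the mean of $(Z-e)a(Z)$ within the pair. The orthogonality equation becomes

$$
\mathbb E\{c\,f+b\,(d_+-d_-)\cdot\nabla f\}=0. \tag{7}
$$

By polynomial approximation, (7) holds for every $f$ that is continuously differentiable in $m$.

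**Step 2: a finite network.** The construction is carried out within each level of $\lambda$, which we suppress. All choices in this step are independent of $n$ and $\theta$.

Fix a small $\delta>0$. Replace $m$ by $(1-2\delta)m+(\delta,\delta)$ and $d$ by $(1-2\delta)d$. This preserves (7) and multiplies the derivative in (6) by $1-2\delta$.

Let $\chi$ be a smooth probability density supported in $[-\delta/2,\delta/2]^2$. By concavity of $u(1-u)$, the information is at most $V^\circ$ even after $m$ is displaced by an independent draw from $\chi$. From now on, information and the law of $(m,\pi)$ are computed with this displacement. Equation (7) gives

$$
H(u):=\mathbb E\{c\,\chi(u-m)-b\,(d_+-d_-)\cdot\nabla\chi(u-m)\}=0\quad\text{for all }u.
$$

Next fix a small $\gamma>0$. Truncate $a_\pm$ and $d_\pm$ at a high level. Then approximate the law of the pairs, together with these values, by finitely many types $i$ with probabilities $Q_i$. Perturb the types slightly so that each is still a pair, has $b_i>0$, and satisfies

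$$
d_{i,+}-d_{i,-}=t_ig_i,\qquad t_i>0,\quad g_i\in\mathbb Z^2\setminus\{0\}.
$$

By dominated convergence and uniform continuity, these operations change the law, derivative, information and $\sup|H|$ by arbitrarily little. In particular, we can arrange $\sup|H|\le\gamma$.

Finally choose a small mesh $h$. The *vertices* are the points of $h\mathbb Z^2\cap[\delta/4,1-\delta/4]^2$. Let $m^i$ be the mean vector of type $i$. Whenever

$$
w=Q_ih^2\chi(u-m^i)>0,
$$

draw a path of type $i$ and weight $w$ from the vertex $u$ to $u+hg_i$. Take $h$ small enough that every endpoint is a vertex and $b_it_i/h>|c_i|$ for all $i$. Define

$$
H_h(u)=\sum_iQ_i\Big[c_i\chi(u-hg_i-m^i)+b_it_i\frac{\chi(u-hg_i-m^i)-\chi(u-m^i)}{h}\Big].
$$

Since $H_h\to H$ uniformly, we may also assume $\sup|H_h|\le2\gamma$.

**Step 3: the prior.** Put

$$
\ell=\log n,\qquad L=\lceil n^{1/3}\ell\rceil,\qquad r=\lceil\ell^{14}\rceil,\qquad B=\lceil3\log_2n\rceil .
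$$

Constants in bounds involving $n$ may now depend on the network and on $\theta$. Divide each path into $L$ edges, with nodes at

$$
u+(k/L)hg+\vartheta d_-1\{0<k<L\},\qquad k=0,\dots,L.
$$

There are $O(L)$ edges in all, each of length $O(1/L)$.

A stratum placed at a node has that node as its mean vector. Its arms have weights $w_0,w_1$, and all weights are normalized to probabilities at the end. Its *imbalance* is $(1-e)w_1-ew_0$. Condition (1) holds if the imbalances sum to zero at every node. We use four kinds of strata.

*Main strata.* At each node $k<L$ of a path, place one minus stratum of weight $w\omega_-/L$ and $r$ plus strata of weight $w\omega_+/(Lr)$ each. Give them propensities $\pi_\pm$, and then multiply the weight of arm $z$ by $1+\vartheta a_\pm(z)$. Their total imbalance is $\vartheta wc/L$.

Each plus stratum independently moves to node $k+1$ with probability $\alpha_k$. Choose $\alpha_k$ so that the expected imbalance carried across the edge is

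$$
\vartheta w\{bt/h+c(k+1)/L\}.
$$

Then $0\le\alpha_k\le\bar\alpha:=CL/\sqrt n$, and

$$
L\bar\alpha^2=O(\ell^3). \tag{8}
$$

After the moves, the expected imbalance is exactly zero at interior nodes and exactly $\vartheta h^2H_h(u)$ at a vertex $u$. At interior nodes, a plus stratum has mean displacement $\vartheta\{d_++O(h)+o(1)\}$, and a minus stratum has displacement $\vartheta d_-$.

*Reservoirs.* At each vertex, place a stratum of weight $\gamma h^2$ and imbalance $-\vartheta h^2H_h(u)$. The reservoirs have total weight $O(\gamma)$ and contribute information $O(\sup|H_h|^2/\gamma)=O(\gamma)$. These two constants depend only on $\varepsilon$.

*Digit strata.* Attach $B$ independent blocks to each edge. A block has $B$ strata, each of weight $1/(L\ell^4)$. Stratum $j$ has propensity $e+c_02^{-j}$, where $c_0=1-\varepsilon-e>0$.

For each block draw $\xi\sim N(0,1)$. Put stratum $j$ at the head of the edge if the $j$th binary digit of the fractional part of $1/2+\xi/\ell$ is one, and at the tail otherwise. With probability tending to one, all the numbers $1/2+\xi/\ell$ lie in $[0,1)$. Apart from constants and the truncation after $B$ digits, a block then carries imbalance $\varsigma\xi$ across its edge, where

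$$
\varsigma=c_0/(L\ell^5).
$$

*Slack strata.* At each node, place a stratum of weight $1/(L\ell)$. Choose its propensity to cancel the remaining imbalance, truncating to $[\varepsilon,1-\varepsilon]$ if necessary.

The probability that some edge has three or more moves is $O(L(r\bar\alpha)^3)=o(1)$. Otherwise the imbalance to be canceled is $O(1/(L\ell^3))$ at every node. No truncation then occurs, and (1) holds exactly. Every stratum has probability at least $1/(CLr)$, which exceeds $1/K$ for large $n$. Hence $P\in\mathcal P_K$ with probability tending to one.

**Step 4: the comparison experiment.** Call the digit and slack strata *auxiliary*. Their total weight is $O(1/\ell)$. Let $\mathcal E_n$ consist of $n$ independent draws from the prior mean of $P$, with $(Z,Y)$ deleted in auxiliary strata.

The likelihood ratio of one draw against $\theta=0$ is $1+\vartheta S_n+o(n^{-1/2})$, uniformly. Here $S_n$ is bounded and centered, and its variance converges, by Riemann summation, to some $\mathcal I$. Thus $\mathcal E_n$ is LAN.

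The marginal law of $X$ is nonrandom under the prior. The strata that can move across one edge have weight $O(1/L)$ and move a distance $O(1/L)$, independently over edges. The prior variance of $\bar\tau(P)$ is therefore $O(L^{-3})=o(1/n)$. Its prior mean has the form $\tau_n+\vartheta\Delta+o(n^{-1/2})$.

Fix $\iota>0$. By (6), Step 2 and the displacements found in Step 3, we can choose $\delta$, $\gamma$, the finite approximation and $h$, in that order, so that for large $n$

$$
\Delta\ge V^\circ-\iota,\qquad \mathcal I\le V^\circ+\iota,\qquad\operatorname{dist}(Q_P,Q)\le\iota. \tag{9}
$$

It remains to verify property 3 of the reduction.

**Step 5: the auxiliary strata reveal nothing.** Condition on all $X_i$, and on the $Z_i$ outside slack strata. With probability tending to one, every stratum count is at most twice its mean. We make three changes, each costing $o(1)$ in total variation.

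First, generate the auxiliary outcomes using the node positions at $\theta=0$. This changes $O(n/\ell)$ Bernoulli means by $O(n^{-1/2})$, so the Kullback–Leibler divergence is $O(1/\ell)$.

Second, compute the slack propensities using $1/2+\xi/\ell$ in place of its truncated expansion. With probability tending to one, this changes each propensity by $O(n^{-3})$.

For an edge, let $\sigma_x$ indicate a move by plus stratum $x$, and let $\alpha$ be its probability. Let $\varsigma\beta$ be the imbalance of one plus stratum, so that $\beta=O(\ell^5/r)$. The slack propensities are now a $\theta$-free function of the edge variables

$$
A+\sum_{\text{blocks}}\xi,\qquad A=\beta\sum_{x=1}^r(\sigma_x-\alpha). \tag{10}
$$

Our third change is to delete $A$ from (10). We justify it by showing that each edge has a hidden Gaussian variable that masks $A$.

The outcomes of a digit stratum have two possible laws, one for each end of its edge. Their total variation distance is at most

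$$
C\sqrt{n/(L^3\ell^4)}=O(\ell^{-7/2}).
$$

By maximal coupling, the outcomes can be drawn from a law common to both ends, except on an event of this probability that is independent of the position. A whole block uses the common laws with probability at least $1/2$. With probability $1-O(L2^{-B})$, every edge has such a block. Choose the first, and call its variable $\xi^*$.

Now condition also on the outcomes outside slack strata, the coupling indicators and all other $\xi$. The $\xi^*$ remain independent standard normal variables, independent of the moves.

A plus stratum has $N_x\le Cn/(Lr)$ units. The log likelihood ratio between its two positions is a sum of $N_x$ independent terms of size $O(1/L)$. Its mean is $O(N_x/L^2)=O(1/(r\ell^3))$. By Hoeffding's inequality, with probability tending to one all these log ratios are at most $r^{-1/2}$ in absolute value.

On that event the $\sigma_x$ are conditionally independent, with probabilities $\alpha\{1+O(r^{-1/2})\}$. The conditional mean $\mu_A$ and variance $v_A$ of $A$ therefore satisfy

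$$
|\mu_A|\le C\ell^5\bar\alpha/\sqrt r,\qquad v_A\le C\ell^{10}\bar\alpha/r .
$$

By (8),

$$
\sum_{\text{edges}}\mu_A^2=O(\ell^{13}/r)=o(1),\qquad
\sum_{\text{edges}}v_A^2=O(\ell^{23}/r^2)=o(1). \tag{11}
$$

Let $A'$ and $A''$ be conditionally independent copies of $A-\mu_A$. They satisfy $|A''|\le r\beta$, while $r\beta^2\to0$ and $v_A(r\beta)^2\to0$. Using $\exp(u)\le1+u+u^2$ for $|u|\le1$, we obtain

$$
1+\chi^2\big(\mathcal L(A'+\xi^*)\,\|\,N(0,1)\big)
=\mathbb E\exp(A'A'')\le\mathbb E\exp(v_AA''^2)\le1+2v_A^2 .
$$

The edges are conditionally independent. By the second bound in (11), the vector $(A-\mu_A+\xi^*)$ is within $o(1)$ of a standard normal vector in total variation. By the first bound, restoring the means $\mu_A$ also costs $o(1)$. This justifies deleting $A$.

After the three changes, the auxiliary data are generated from the $X_i$ by a mechanism that involves neither $\theta$ nor the moves.

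**Step 6: the moves act like a smooth shift.** In a plus stratum the outcome law is a mixture over two positions. Compare it with the product law at the mean position. Let $y$ be the edge vector, and evaluate $v_z$ at the mean position. If $\sigma,\sigma'$ are independent Bernoulli$(\alpha)$ variables, the $\chi^2$ divergence equals

$$
\mathbb E\prod_z\Big\{1+(\sigma-\alpha)(\sigma'-\alpha)\frac{y_z^2}{v_z}\Big\}^{N_{xz}}-1 .
$$

The linear term has mean zero and $N_x/L^2\to0$, so this is at most $C\bar\alpha^2(N_x/L^2)^2$. Summing over the $O(Lr)$ plus strata and using (8) gives $O(1/(r\ell^3))=o(1)$.

We may thus replace every mixture by the product law at its mean position. The resulting data are a $\theta$-free randomization of $\mathcal E_n$, which verifies property 3. For every sufficiently small $\iota\le\rho$, the reduction and (9) give the lower bound $(V^\circ-\iota)^2/(V^\circ+\iota)$. Letting $\iota\downarrow0$ completes the proof. ∎
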